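# Minimax rates for smooth medial axes with an unknown radius function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be an iid sample whose support $S\subset\mathbb R^d$ is $(K,r_0)$-regular. When the density is bounded below, Aaron estimates the medial axis of $S$ at the rate $(\ln n/n)^{2/(d+1)}$. We ask how much can be gained when the medial axis is known to be smooth, while the radius function is unknown and only $C^{1,1}$. If the density is merely bounded below, the gain is at most a power of $\ln n$, even when the medial axis is one of two given concentric spheres. If the density is uniform and the medial axis is a closed $C^\beta$ curve, with $\beta>2$ known, we find the minimax Hausdorff rate up to logarithmic factors. It is $n^{-3\beta/(4\beta+1)}$ in the plane. In every dimension $d\ge3$, for curves whose curvature is bounded away from zero, it is $n^{-5\beta/(6\beta+3)}$. For circles the exponents are $3/4$ and $5/6$. The planar problem is thus strictly harder than the spatial one.

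**Keywords:** geometric inference, medial axis, minimax lower bound, filament estimation.

## 1 Introduction

Let $S\subset\mathbb R^d$ be compact, and let $d_h$ denote the Hausdorff distance.

**Definition 1.** The inner medial axis $\mathcal M(S)$ is the set of points of $S$ with at least two nearest points on $\partial S$. Its radius function is $r(x)=d(x,\partial S)$. The open balls $B(x,r(x))$, $x\in\mathcal M(S)$, are the medial balls.

The medial axis is unstable, which led Chazal and Lieutier [6] to introduce the $\lambda$-medial axis. Cuevas, Llop and Pateiro-López [8] estimated the latter consistently from a sample. Aaron [2] identified the class of $(K,r_0)$-regular sets, on which $\mathcal M(S)$ itself can be estimated at the rate $(\ln n/n)^{2/(d+1)}$. This is the minimax rate for the boundary [1].

When $r$ is constant, the problem belongs to manifold estimation. Genovese et al. [10] transfer the rate of a boundary estimator to a filament. In [11] they obtain the rate $n^{-2/3}$, up to logarithms, for curves of positive reach under perpendicular noise. Smoother manifolds in tubes of constant radius are studied in [3]. Aaron's last section proposes to let the radius vary.

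Once the radius varies, the axis can be much smoother than the boundary, as for a vessel with a regular centre line and an irregular width. We study whether it can then be estimated faster than the boundary. For a $(K,r_0)$-regular set with a $C^{1,1}$ radius function and a uniform sample, we obtain the following minimax rates, up to logarithms.

| Medial axis | $d=2$ | $d\ge3$, curvature bounded below |
|---|---|---|
| closed $C^\beta$ curve, $\beta>2$ | $n^{-3\beta/(4\beta+1)}$ | $n^{-5\beta/(6\beta+3)}$ |
| circle | $n^{-3/4}$ | $n^{-5/6}$ |

To our knowledge, no rate faster than $n^{-2/3}$ was available when the radius is an unknown function. We also show that some control of the density is indispensable. In the model of [2], where it is only bounded below, the exponent $2/(d+1)$ cannot be improved even for spherical medial axes.

Here is an informal reason for the difference between the two columns. Consider balls of radius about $1$ centred on a circle of radius $2$. Let $\omega\in\mathbb S^{d-2}$ be a normal direction, with outward radial component $\omega_1$. A fast oscillation of the radius pushes the boundary outwards, on average, by a multiple of $1/(2+\omega_1)$. Moving the axis and changing the mean radius produces an affine function of $\omega$. In the plane $\omega$ takes two values, so the two effects can cancel. In higher dimension they cannot.

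Several tools are borrowed. Correcting a pilot set with a second sample follows [4]; see [15] for related functionals of a boundary. Our pair statistic is an anisotropic relative of the graph cuts of [9], used in the spirit of [5]. The lower bounds use moment matching [14, 17] and Córdoba's $L^2$ argument for overlapping strips [7].

Section 2 gives the hypotheses, the results and their proofs. Section 3 lists open questions.

## 2 Shape hypotheses and main results

### 2.1 Shape hypotheses

Fix $d\ge2$, $0<K<1$ and $0<r_0\le1/2$.

**Definition 2** ([2]). A compact set $S$ is $(K,r_0)$-regular if:

1. every point of $\partial S$ lies on the boundary of an open ball of radius $r_0$ contained in $S$, and of one contained in $S^c$;
2. $\mathcal M(S)$ is closed;
3. $|r(x)-r(y)|\le K\|x-y\|$ on $\mathcal M(S)$.

We use two known facts about these sets. The boundary is a $C^{1,1}$ hypersurface of reach at least $r_0$, with a $1/r_0$-Lipschitz outer normal [16]. Every open ball contained in $S$ is contained in a medial ball [2, Section 2.1].

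**Definition 3.** Let $2<\beta<\infty$. The class of tubes $\mathcal T_d(\beta)$ consists of the $(K,r_0)$-regular sets $S\subset B(0,L)$ such that:

1. $\mathcal M(S)$ is a simple closed curve of reach at least $1/L$, whose arc-length parametrization $\gamma$ has Hölder norm $\|\gamma\|_{C^\beta}\le L$;
2. $r\circ\gamma$ has an $L$-Lipschitz derivative;
3. if $d\ge3$, the curvature of $\gamma$ is at least $1/L$.

We write $\mathcal T_d(\infty)$ for the class obtained by replacing the Hölder condition with the requirement that $\mathcal M(S)$ be a circle. Exponents at $\beta=\infty$ are understood as limits.

The constant $L$ is assumed large enough, in terms of $d$ and $\beta$, for the class to contain the examples below.

### 2.2 Main results

The first theorem concerns the model of [2, Corollary 1].

**Theorem 1.** *There are $f_0,\alpha>0$, depending only on $d$, and a sequence with $\varepsilon_n\ge n^{-2/(d+1)}(\ln n)^{-\alpha}$ for large $n$, such that the following holds. Let $\mathcal P_n$ be the set of laws with a density at least $f_0$ on a $(K,r_0)$-regular support $S$ whose medial axis is the centred sphere of radius $2$ or $2+\varepsilon_n$. Then*
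$$\liminf_{n\to\infty}\ \inf_{\hat M}\ \sup_{P\in\mathcal P_n}P^{\otimes n}\big(d_h(\hat M,\mathcal M(S))\ge\varepsilon_n/2\big)\ge\frac12 .$$
*This remains true if the radius functions are required to be $C^2$-close to $1$.*

For $n$ iid uniform observations on $S$, put
$$R_n(d,\beta)=\inf_{\hat M}\ \sup_{S\in\mathcal T_d(\beta)}\mathbb E\,d_h(\hat M,\mathcal M(S)).$$
Estimators may use $d,\beta,K,r_0,L$. From now on, $c$ and $C$ are positive constants depending only on these parameters, and $n$ is large.

**Theorem 2.** *For $d=2$ and $2<\beta\le\infty$,*
$$c\,(n^3\ln n)^{-\frac{\beta}{4\beta+1}}\le R_n(2,\beta)\le C\Big(\frac{\ln n}{n}\Big)^{\frac{3\beta}{4\beta+1}}.$$
*The lower bound also holds if the curvature of the axis is required to be at least $1/L$.*

**Theorem 3.** *For $d\ge3$ and $2<\beta\le\infty$,*
$$c\,n^{-\frac{5\beta}{6\beta+3}}\le R_n(d,\beta)\le C\Big(\frac{\ln n}{n}\Big)^{\frac{5\beta}{6\beta+3}}.$$

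### 2.3 Application to support estimation

For $\beta>2$ we have $\frac23<\frac{3\beta}{4\beta+1}<\frac{5\beta}{6\beta+3}$.

**Corollary 1.** *For uniform samples on $\mathcal T_d(\beta)$, the minimax Hausdorff risk for $S$ is at least $cn^{-2/3}$, even if the axis is known to be the circle of radius $2$. The medial axis can therefore be estimated polynomially faster than the support.*

### 2.4 Proofs

We write $|A|$ for volume. Other notation is local to each proof. All our examples come from the following lemma.

**Lemma 1.** *Let $M_0$ be a round sphere of radius $2$ and of dimension $1$ or $d-1$. If $M$ is sufficiently $C^2$-close to $M_0$ and $r:M\to\mathbb R$ is sufficiently $C^2$-close to $1$, then $S=\bigcup_{x\in M}\overline B(x,r(x))$ is $(K,r_0)$-regular, with medial axis $M$ and radius function $r$.*

*Proof.* Put $F(y)=\min_{x\in M}(\|y-x\|-r(x))$, so that $S=\{F\le0\}$. Call a unit vector $\nu$ admissible at $x$ if its tangential component is $-\nabla r(x)$. There are at least two such vectors, and they are nearly normal.

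Let $y=x+\ell\nu$ with $1/2\le\ell\le7/4$. Then $x$ is a critical point of the function being minimized. Uniformly in these $y$, the distance from $y$ has a unique nondegenerate minimum on $M_0$, close to $x$. A $C^2$-small perturbation has only one critical point in a fixed neighbourhood of this minimum, and that point is its global minimum. Hence $F(y)=\ell-r(x)$.

It follows that $p=x+r(x)\nu\in\partial S$. Since $F$ is $1$-Lipschitz, $B(p+\nu/2,1/2)$ misses $S$. Every boundary point has this form, by the first-order condition. This gives the rolling conditions, $d(x,\partial S)=r(x)$ and $M\subset\mathcal M(S)$.

A point of $S$ projecting onto $p$ has the form $p-\ell\nu$ with $\ell\ge0$. If $\ell<r(x)$, its projection is unique. If $\ell>r(x)$, it would be closer to $x+r(x)\nu'$ for another admissible $\nu'$. Thus $\mathcal M(S)=M$. Condition 3 of Definition 2 holds because $\nabla r$ is small. ∎

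For lower bounds we may use Poisson processes. If the intensity is proportional to the density and has mass at least $2n$, the process supplies an iid $n$-sample with probability $1-o(1)$. Suppose two priors have deterministic axes at distance $\varepsilon$, and the mixed Poisson laws are at total variation distance $\delta$. Then every estimator errs by at least $\varepsilon/2$ with probability at least $(1-\delta)/2-o(1)$ under one of the priors.

#### Proof of Theorem 1

*The supports.* Let $J$ be odd with $n\le2^J\le4n$, and put $\Lambda=4J^2$. For $h>0$ chosen below, take a smooth partition of unity $(\psi_i)_{i\in I}$ on $\mathbb S^{d-1}$, subordinate to caps of radius $h$ with $h/2$-separated centres, and with derivatives of order $k\le 2$ bounded by $Ch^{-k}$. Put $\varepsilon=ch^2/J$ with $c$ small. For $N\in\{0,\dots,J\}^I$ define
$$m_N=2+\varepsilon\sum_i(N_i\bmod2)\psi_i,\qquad r_N=1+\varepsilon\sum_iN_i\psi_i,\qquad S_N=\bigcup_{\theta\in\mathbb S^{d-1}}\overline B\big(m_N(\theta)\theta,r_N(\theta)\big).$$
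By Lemma 1, $S_N$ is regular with medial axis the sphere of radius $2$ if all $N_i$ are even, and the sphere of radius $2+\varepsilon$ if all are odd.

Raising $N_i$ by one increases each radius by as much as it moves the centre. So $S_N$ increases with $N$, starting from $S_0=\{1\le\|y\|\le3\}$. A point $y\notin S_0$ can only belong to balls with $\|\theta-y/\|y\|\|\le C\sqrt{J\varepsilon}\le h$. Whether $y\in S_N$ therefore depends only on the $N_i$ with $i$ in a set $I(y)$ of at most $D=D(d)$ indices.

*The densities.* Consider arrays $a=(a_{i,j})$ with $a_{i,0}=1$, with $a_{i,j}\in[1,\Lambda]$ for $1\le j\le N_i$, and with $a_{i,j}=0$ for $N_i<j\le J$. Put $f_a=1$ on $S_0$. Elsewhere put
$$f_a(y)=\sum_{N'\in\{0,\dots,J\}^{I(y)}}\mathbf 1\{y\in S_{N'}\}\prod_{i\in I(y)}a_{i,N'_i}.$$
By monotonicity, $f_a$ vanishes outside $S_N$, and $1\le f_a\le\Gamma:=((J+1)\Lambda)^D$ on $S_N$. It is affine in each row of $a$. The coefficient of $a_{i,j}$, $j\ge1$, is nonnegative and has integral at most $C\Gamma h^{d+1}$.

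Use the intensity $2nf_a/|S_0|$ and choose $h^{d+1}=c/(n\Lambda\Gamma)$. The coefficient of $a_{i,j}$ in the intensity then has mass $t\le1/(4\Lambda)$. Also $\int f_a\le|S_0|+C\Gamma h^2\le2|S_0|$, so we can take $f_0=1/(2|S_0|)$. The value of $\varepsilon$ is as announced.

*The priors.* Markov's inequality for polynomials of degree at most $J$ gives $\|p'\|_{[0,\Lambda]}\le2J^2\Lambda^{-1}\|p\|_{[0,\Lambda]}$ in supremum norm. Hence $|p(0)|\le2\|p\|_{[1,\Lambda]}$. By the Hahn–Banach theorem, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[1,\Lambda]$, of norm at most $2$, with $\int p\,d\sigma=p(0)$ for these polynomials. Its total mass is $1$, so $\|\sigma_-\|\le1/2$.

The Poisson law of mean $ut$ is the convolution exponential of $ut(\delta_1-\delta_0)$. Therefore
$$\Big\|\int\mathrm{Poi}(ut)\,(\sigma-\delta_0)(du)\Big\|\le2\sum_{l>J}\frac{(2\Lambda t)^l}{l!}\le2^{1-J}.\tag{1}$$
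Define positive measures on rows $(a_{i,1},\dots,a_{i,J})$ by
$$Q_j=\sigma_-^{\otimes j}\otimes\delta_0^{\otimes(J-j)},\qquad P_0=Q_0,\qquad P_j=\sigma_-^{\otimes(j-1)}\otimes\sigma_+\otimes\delta_0^{\otimes(J-j)}.$$
Under $P_j$ we have $N_i=j$. Moreover,
$$\sum_{j\text{ odd}}P_j-\sum_{j\text{ even}}P_j=Q_J+\sum_{j=1}^J(-1)^{j+1}(P_j-Q_j-Q_{j-1}),$$
and $P_j-Q_j-Q_{j-1}=\sigma_-^{\otimes(j-1)}\otimes(\sigma-\delta_0)\otimes\delta_0^{\otimes(J-j)}$.

Fix the other rows. By superposition of Poisson processes and (1), mixing the law of the process against this last measure gives a signed measure of norm at most $2^{1-j}2^{1-J}$. Also $\|Q_J\|\le2^{-J}$. Both sums on the left have mass at least $1$. After normalization they are two priors on a row, one odd and one even, whose mixtures differ by at most $C2^{-J}$.

Take independent rows and switch them from even to odd one at a time. The total variation distance is at most $Ch^{1-d}2^{-J}$, which tends to $0$. ∎

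#### Geometry of tubes

Let $S$ be a tube, and let dots denote arc-length derivatives. Each $p\in\partial S$ can be written $p=\gamma+r\nu$, where $\nu$ is the outer normal and $\gamma$ is a point of the axis. The first-order condition gives $\langle\nu,\dot\gamma\rangle=-\dot r$. For two such representations,
$$\|\gamma_1-\gamma_2\|\le C\|p_1-p_2\|+K\|\gamma_1-\gamma_2\|.$$
So $p\mapsto(\gamma,\nu)$ is a well-defined Lipschitz injection into the set of pairs with $\|\nu\|=1$ and $\langle\nu,\dot\gamma\rangle=-\dot r$.

This map is onto. For $d=2$, each axis point has two nearest boundary points. For $d\ge3$, the pairs form a connected closed $(d-1)$-manifold, and invariance of domain applies. Thus
$$P=\gamma+r\nu,\qquad\nu=-\dot r\,\dot\gamma+\sqrt{1-\dot r^2}\,\omega,\qquad\omega\perp\dot\gamma,\ \|\omega\|=1,\tag{2}$$
is a uniformly bi-Lipschitz parametrization of $\partial S$.

Put $\Delta(S_1,S_2)=\sup_y|d(y,S_1^c)-d(y,S_2^c)|$. Part (i) of the next lemma is the nested-ball argument of [2].

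**Lemma 2.** *Let $S_1,S_2\in\mathcal T_d(\beta)$ and $\Delta=\Delta(S_1,S_2)>0$.*

*(i) $d_h(\mathcal M(S_1),\mathcal M(S_2))\le C\Delta$.*

*(ii) Some set $A$ with $|A|\ge c\Delta^{3/2}$, from a fixed Vapnik–Chervonenkis class $\mathcal A$, is contained in one of the two tubes and disjoint from the other.*

*Proof.* Write $r_i=d(\cdot,S_i^c)$. We may assume that $r_1-r_2=\Delta$ at some point $y$. If $\Delta\ge c$, (i) is trivial. In that case $S_1$ contains a ball of radius $\Delta$ centred in $\overline{S_2^c}$, and outer rolling gives (ii) with a ball. Assume now that $\Delta$ is small.

Given $x_1\in\mathcal M(S_1)$, choose $x_2\in\mathcal M(S_2)$ whose medial ball contains $B(x_1,r_2(x_1))$. Then choose $x_3\in\mathcal M(S_1)$ whose medial ball contains $B(x_2,r_1(x_2))$. We get
$$\|x_1-x_2\|+\|x_2-x_3\|\le r_1(x_3)-r_1(x_1)+2\Delta\le K\|x_1-x_3\|+2\Delta .$$
So $\|x_1-x_2\|\le2\Delta/(1-K)$. The same argument with the tubes exchanged proves (i).

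For (ii), let $x_1$ be the centre of a medial ball containing $B(y,r_1(y))$. Since $r_2$ is $1$-Lipschitz, $r_1-r_2=\Delta$ at $x_1$ too. Let $p$ be a nearest point to $x_1$ on $\partial S_2$. Then $p=x_2+r_2(x_2)\nu$ and $x_1\in[x_2,p]$. With $T$ the unit tangent at $x_2$ and $c$ small, put
$$A=\Big\{x_2+\ell\theta:\ \tfrac\Delta4\le\ell-r_2(x_2)\le\tfrac\Delta2,\ \|\theta\|=1,\ \|\theta-\nu\|\le c,\ |\langle\theta-\nu,T\rangle|\le c\sqrt\Delta\Big\}.$$
Its volume is of order $\Delta^{3/2}$. Its points are within $r_2(x_1)+\Delta/2+c\|x_1-x_2\|<r_1(x_1)$ of $x_1$, so $A\subset S_1$. By (2), each such $\theta$ is within a small multiple of $\sqrt\Delta$ of a contact direction at $x_2$. The outer rolling ball at that contact point contains $x_2+\ell\theta$, so $A\cap S_2=\emptyset$. Balls and sets of this form are semialgebraic of bounded complexity, and hence form a VC class. ∎

#### Proof of the upper bounds in Theorems 2 and 3

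Put $h=(\ln n/n)^{1/3}$. Let $\vartheta=1/4$ if $d=2$, and $\vartheta=1/2$ if $d\ge3$. For finite $\beta$, define $b$ by $b^\beta=h^2(h/b)^\vartheta$. For $\beta=\infty$, let $b$ be a small constant. Then $h\le b$, and the announced rate is of order
$$\varepsilon_n=h^2(h/b)^\vartheta .$$
It dominates $h^3/b$, $h^{5/2}b^{-1/2}$ and $h^\beta$.

*Step 1: a pilot tube.* Call a tube compatible if it contains the first half of the sample, and if each of its subsets in $\mathcal A$ of volume at least $C_0h^3$ meets that half. By the $\varepsilon$-net theorem [12], with probability at least $1-1/n$, this half meets every member of a fixed VC class that has probability at least $C\ln n/n$. On this event, $S$ is compatible if $C_0$ is large. By Lemma 2(ii), two compatible tubes satisfy $\Delta\le Ch^2$.

Fix a finite $h^2$-net of $\mathcal T_d(\beta)$ for $\Delta$. Let $\tilde S$ be its first element within $h^2$ of a compatible tube, or any fixed tube if there is none. We condition on the first half of the sample and assume $\Delta(S,\tilde S)\le Ch^2$. By inner rolling, $S\triangle\tilde S$ lies within $Ch^2$ of $\partial\tilde S$. In particular $|\tilde S|/|S|=1+O(h^2)$.

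*Step 2: reduction to a local average.* Fix $o\in\mathcal M(\tilde S)$. By Lemma 2(i) and the reach bound, in a fixed neighbourhood of $o$ both axes are graphs $\gamma(t)$, $\tilde\gamma(t)$ over the tangent line at $o=\tilde\gamma(0)$, with bounded $C^\beta$ norms. Put $w=\gamma-\tilde\gamma$ and $\delta=r-\tilde r$, as functions of $t$. Interpolation inequalities give
$$\|w\|+|\delta|\le Ch^2,\qquad\|w'\|+|\delta'|\le Ch,\qquad\|w''\|\le Ch^2/b^2.\tag{3}$$
The last bound uses $b^\beta\le h^2$. For circles it holds because their parameters differ by $O(h^2)$.

Choose a kernel $k$ supported in $[-b,b]$, with $|k|\le C/b$ and $\mathrm{Lip}(k)\le C/b^2$, such that $\int kw=w(0)+O(\varepsilon_n)$. For finite $\beta$, a kernel of sufficiently high order works. For a pilot circle of radius $R$, each coordinate of $w$ is within $O(h^4)$ of the span of
$$1,\quad t,\quad(R^2-t^2)^{1/2},\quad(R^2-t^2)^{-1/2},\quad t(R^2-t^2)^{-1/2},$$
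and we take a kernel that reproduces the value at $0$ on this span.

**Claim.** From a number of order $h^{-3}$ of new observations, $\int kw$ can be estimated with root mean square error at most $C\varepsilon_n$.

The claim implies the upper bounds. Split the second half of the sample into $\lceil C\ln n\rceil$ groups and take coordinatewise medians. By Chebyshev's and Hoeffding's inequalities, this estimates $w(0)$ within $C\varepsilon_n$ with probability at least $1-n^{-2}$. Do so for $O(n)$ points $o$ forming a $1/n$-net of the pilot axis. The points $o+w(0)$ form a $C/n$-net of $\mathcal M(S)$, and we output their estimates, projected onto $\overline B(0,L)$. The exceptional events contribute $O(1/n)$ to the risk.

To prove the claim, put $\gamma_\theta=\tilde\gamma+\theta w$ and $r_\theta=\tilde r+\theta\delta$ for $0\le\theta\le1$. Choose isometries $O_\theta(t):\mathbb R^{d-1}\to\gamma_\theta'(t)^\perp$ depending smoothly on $\gamma_\theta'(t)$. Formula (2), with $O_\theta\omega$ in place of $\omega$, defines Lipschitz maps $P_\theta(t,\omega)$ and $\nu_\theta(t,\omega)$ for $\omega\in\mathbb S^{d-2}$. By (3),
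$$\|P_\theta-P_0\|+\|\nu_\theta-\nu_0\|\le Ch,\qquad|\langle P_\theta-P_0,\nu_0\rangle|\le Ch^2.\tag{4}$$
So these points, and $S\triangle\tilde S$, lie in $U=\{y:d(y,\partial\tilde S)<H\}$, where $H=C_1h^2$ and $C_1$ is large. Below, $N$ is of order $h^{-3}$.

*Step 3: the claim for $d\ge3$.* The derivatives of $P_\theta$ in $t$ and $\omega$ are orthogonal to $\nu_\theta$, and $\langle\partial_\theta P_\theta,\nu_\theta\rangle=\delta+\langle w,\nu_\theta\rangle$. Drop the index $\theta$ and put $\varsigma=\sqrt{1-\dot r^2}$.

The $\omega$-derivatives span $\{\dot\gamma,O\omega\}^\perp$ and contribute a factor $(r\varsigma)^{d-2}$ to the Jacobian. The component of $\dot P$ in the remaining tangent direction is $\langle\dot P,\dot\gamma\rangle/\varsigma$. We compute it by differentiating $\langle P-\gamma,\dot\gamma\rangle=-r\dot r$. The Jacobian of $(\theta,t,\omega)\mapsto P_\theta(t,\omega)$ is thus, almost everywhere,
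$$\mathcal J=\big(\delta+\langle w,\nu\rangle\big)\,\|\gamma'\|\,\frac{(r\varsigma)^{d-2}}{\varsigma}\,\big(1-\dot r^2-r\ddot r-r\varsigma\langle O\omega,\ddot\gamma\rangle\big).$$
For $\theta=0,1$, the factors after the first form the area element of the boundary. By (3), $\mathcal J=O(h^2)$ and
$$\mathcal J=(\text{an affine function of }\omega)-\langle O_0^*w,\omega\rangle\langle\kappa,\omega\rangle+O(h^3/b).\tag{5}$$
Here $\kappa(t)$ is the value of $\|\gamma'\|(r\varsigma)^{d-1}O^*\ddot\gamma$ at $\theta=0$. It is known, and $\|\kappa\|\ge c$ by the curvature assumption.

Put $q=d-1$ and $\chi_t(\omega)=\langle\kappa,\omega\rangle\omega-\kappa/q$. This function is orthogonal to all affine functions on the sphere. The spherical average of $\chi_t(\omega)\langle a,\omega\rangle\langle\kappa,\omega\rangle$ is
$$\frac{\|\kappa\|^2a+2\langle a,\kappa\rangle\kappa}{q(q+2)}-\frac{\langle a,\kappa\rangle\kappa}{q^2}.$$
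As a linear map of $a$, this has eigenvalues $\frac{\|\kappa\|^2}{q(q+2)}$ and $\frac{2(q-1)\|\kappa\|^2}{q^2(q+2)}$. It is invertible because $q\ge2$. Since $w$ is orthogonal to the tangent at $o$, it is also determined by $O_0^*w$. Hence there is a bounded matrix $G(t)$, a smooth function of $(\tilde\gamma',\kappa)$, such that $F(t,\omega)=k(t)G(t)\chi_t(\omega)$ satisfies
$$-\int F(t,\omega)\langle O_0^*w,\omega\rangle\langle\kappa,\omega\rangle\,d\omega=k(t)w(t).\tag{6}$$

Set $F(y)=F(t,\omega)$ when $y\in U$ projects onto $P_0(t,\omega)\in\partial\tilde S$, and $F(y)=0$ otherwise. At almost every $y$ where $F\neq0$, the map $(\theta,t,\omega)\mapsto P_\theta$ has degree $\mathbf 1_S(y)-\mathbf 1_{\tilde S}(y)$. To see this, follow the outer normal of $\partial\tilde S$ from $y$ until it leaves $U$. This segment avoids the image of the two ends of the $t$-interval, and crosses each boundary once if $y$ is in the corresponding set, and not at all otherwise. The signed area formula gives
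$$\int_SF-\int_{\tilde S}F=\iiint F(P_\theta(t,\omega))\,\mathcal J\,d\theta\,dt\,d\omega .$$

By (4) and the bi-Lipschitz property of (2), the parameters of the projection of $P_\theta(t,\omega)$ are within $Ch$ of $(t,\omega)$. The vector $\kappa$ is Hölder of order $\min(1,\beta-2)$. So replacing $F(P_\theta)$ by $F(t,\omega)$ costs $O(h^3/b+h^\beta)$. By (5) and (6), the integral is $\int kw+O(\varepsilon_n)$.

The estimator
$$\frac{|\tilde S|}N\sum_{i\le N}F(X_i)-\int_{\tilde S}F$$
therefore has bias $O(\varepsilon_n)$. Its variance is at most $CN^{-1}\int\|F\|^2\le Ch^5/b$. This proves the claim.

*Step 4: an expansion for $d=2$.* Fix a side $\omega=\pm1$ and put $v_\omega(t)=\delta(t)+\langle\nu_0(t,\omega),w(t)\rangle$. Viewing $w$ as a scalar, we have $v_1-v_{-1}=\sigma w$, where $\sigma$ is known, Lipschitz and bounded away from zero. It suffices to estimate $\int\phi v$, where $\phi=k/\sigma$ and $v=v_\omega$.

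Take Cartesian coordinates $(x,z)$ with origin $P_0(0,\omega)$ and vertical axis $\nu_0(0,\omega)$. Locally, $S$ and $\tilde S$ are the subgraphs of $C^{1,1}$ functions $g$ and $\tilde g$. Write
$$Y(x)=(x,g(x))=P_1(\tau(x),\omega),\qquad\tilde Y(x)=(x,\tilde g(x))=P_0(\tilde\tau(x),\omega),\qquad e=g-\tilde g .$$
Orient $x$ so that the bi-Lipschitz maps $\tau$ and $\tilde\tau$ increase. For $C_1$ large, (4) gives $|e|\le H$, $|e'|\le C_1h$ and $|\tau-\tilde\tau|\le Ch$. Also $e'$ is $C$-Lipschitz.

Let $\mu(x)$ be the vertical component of $\nu_0(\tilde\tau(x),\omega)$, and put
$$G(x,t)=\|\tilde Y(x)-\tilde\gamma(t)\|-\tilde r(t),\qquad\lambda(x)=\frac{\langle\tilde Y'(x),\tilde\gamma'(\tilde\tau(x))\rangle}{\tilde r(\tilde\tau(x))}.$$
The functions $\mu$ and $\lambda$ are known and Lipschitz, and $|\lambda|\ge c$ because $K<1$. We have
$$G(x,\tilde\tau)=0,\qquad\partial_xG(x,t)=-\lambda\,(t-\tilde\tau)+O((t-\tilde\tau)^2).\tag{7}$$
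The identity $\langle Y',Y-\gamma(\tau)\rangle=0$ gives $\partial_xG(x,\tau)=-\mu e'+O(h^2)$. Using (7), and then expanding $r(\tau)=\|Y-\gamma(\tau)\|$, we obtain
$$\tau-\tilde\tau=\mu e'/\lambda+O(h^2),\qquad v(\tau)=\mu e+G(x,\tau)+O(h^3).\tag{8}$$

Put $q_1=\phi(\tilde\tau)\mu\tilde\tau'$ and $q_2=\phi(\tilde\tau)\mu^2/(2\lambda)$. Integration by parts and (8) give
$$\int\mu e\,\big[\phi(\tau)\tau'-\phi(\tilde\tau)\tilde\tau'\big]dx=-\int(\mu e)'\int_{\tilde\tau}^{\tau}\phi\,dt\,dx=-2\int q_2e'^2+O(h^3/b).$$
The function $x\mapsto\int_{\tilde\tau}^{\tau}\phi(t)G(x,t)\,dt$ is Lipschitz with compact support, so its derivative integrates to zero. With (7) and (8), this gives
$$\int\phi(\tau)G(x,\tau)\tau'\,dx=-\int\!\!\int_{\tilde\tau}^{\tau}\phi\,\partial_xG\,dt\,dx=\int q_2e'^2+O(h^3/b).$$
Substituting $t=\tau(x)$, we conclude that
$$\int\phi v\,dt=\int q_1e\,dx-\int q_2e'^2\,dx+O(h^3/b).\tag{9}$$
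Both weights are $O(1/b)$ and supported in an interval of length $O(b)$. In addition, $\mathrm{Lip}(q_2)\le C/b^2$.

*Step 5: the claim for $d=2$.* Apply the area-preserving shear $(x,z)\mapsto(x,z-\tilde g(x))$, and write $X_i=(x_i,z_i)$. The support is locally $\{z\le e(x)\}$. The statistic
$$\frac{|\tilde S|}N\sum_iq_1(x_i)\mathbf 1\{|z_i|\le H\}-H\int q_1$$
estimates $\int q_1e$ with bias $O(h^4)$ and variance $O(h^5/b)$.

For the quadratic term, let $s=(h^9/b)^{1/8}$, so that $s^2=\varepsilon_n$ and $h^{9/8}\le s\le h$. Put $W=C_1hs\le H$ and $R=[-s,s]\times[-W,W]$. With two independent samples of size $N$, define
$$T=\frac{|\tilde S|}N\sum_iq_2(x_i)\mathbf 1\{|z_i|\le2H\}\Big(|R|-\frac{|\tilde S|}N\sum_j\mathbf 1\{X_j'-X_i\in R\}\Big).$$
Write $D_y(x)=e(x+y)-e(x)$, so that $|D_y|\le W$ for $|y|\le s$. For $(y,u)\in R$, the set of $z\in[-2H,e(x)]$ with $z+u>e(x+y)$ has length $(u-D_y)_+$. Integrating in $u$,
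$$\mathbb ET=\frac12\int q_2(x)\int_{-s}^s(W-D_y(x))^2\,dy\,dx+O(h^2H|R|).$$

We expand the square. For the cross term,
$$\int q_2(D_y+D_{-y})=\int\big(q_2(x)-q_2(x+y)\big)D_y(x)\,dx=O(s^2h/b).$$
The quantity $(D_y/y)^2$ is the mean of $e'^2$ between $x$ and $x+y$, minus the variance of $e'$ there, which is $O(s^2)$. Transferring the averaging to $q_2$ gives
$$\int q_2(D_y/y)^2=\int q_2e'^2+O(s^2+sh^2/b).$$
Hence $\hat Q=3s^{-3}\big(T-sW^2\int q_2\big)$ estimates $\int q_2e'^2$ with bias $O(s^2+h^3/b+h^5/s)=O(\varepsilon_n)$.

Finally, $T$ is a two-sample U-statistic. Its kernel has second moment $O(H|R|/b)$. Each of its two conditional expectations is, up to an additive constant, $O(|R|/b)$ and supported on a set of area $O(bH)$. Since $N|R|\le C$,
$$\operatorname{Var}\hat Q\le\frac C{s^6}\Big(\frac{H|R|}{N^2b}+\frac{H|R|^2}{Nb}\Big)\le\frac{Ch^9}{bs^4}=C\varepsilon_n^2 .$$
Together with (9), this proves the claim. ∎

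#### Proof of the lower bounds in Theorems 2 and 3

Write $\mathrm{Hel}^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. This quantity is jointly convex and subadditive over products, and $\mathrm{Hel}^2\le2\,\mathrm{TV}\le2\,\mathrm{Hel}$. The next lemma shows how a random height $a$ and a random slope $p$ hide a perturbation of a boundary.

**Lemma 3.** *Let $E=[-5,5)\times\mathbb S^{d-2}$ carry a measure $\mu$ of bounded density, let $I=[0,1)\times\mathbb S^{d-2}$, and write $\xi=(x,\omega)$. Let $a,p,\varphi$ be independent, where $a$ has density $\pi(a)=5(1-a)^4$ on $[0,1]$ and $p$ is uniform on $[0,1]$. For $i=0,1$, let $\mathbb P_i$ be the mixture of the Poisson processes of intensity $\mu\otimes dz$ on $\{-1\le z\le g_i(\xi;a,p,\varphi)\}$, where $|g_i|\le1$. Suppose that, for a small $\eta>0$ and all $i,i'$:*

*(a) $|g_i(\xi;a,p,\varphi)-g_{i'}(\xi;a',p,\varphi')|\le C(|a-a'|+\eta)$;*

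*(b) $g_{i'}(\cdot;a',p',\varphi')\ge g_i(\cdot;a,p,\varphi)$ whenever $a'-a\ge C|p'-p|+C\eta\,\mathbf 1\{(i,\varphi)\ne(i',\varphi')\}$.*

*Then $\mathrm{Hel}^2(\mathbb P_0,\mathbb P_1)\le C\eta^2$. Suppose in addition that $d=2$, that $g_0=g_1$ outside $I$, and that on $I$:*

*(c) $g_i=c_0a+G(\xi,p)+\delta_i(\xi,p,\varphi)+O(\eta^2)$, with $c_0>0$ fixed, $|\delta_i|\le C\eta$ and $|\mathbb E_\varphi\delta_i|\le C\eta^2$;*

*(d) $G$ is $C^1$ in $x$, and $|\partial_xG(\xi,p)-\partial_xG(\xi,p')|\ge c|p-p'|$.*

*Then $\mathrm{Hel}^2(\mathbb P_0,\mathbb P_1)\le C\eta^4\ln(1/\eta)$.*

*Proof.* Let $\mathbb Q$ be the Poisson law on $E\times[-1,1]$. For a configuration $X$, let $Z_i(p,\varphi)$ be the infimum of the $a\in[0,1]$ for which $X$ lies below $g_i$, with $\inf\emptyset=1$. The density of $\mathbb P_i$ with respect to $\mathbb Q$ is
$$\mathcal L_i=\mathbb E_\varphi\int_0^1\!\int_{Z_i}^1\pi(a)W_i\,da\,dp,\qquad W_i=\exp\int(1-g_i)\,d\mu\in[1,C].$$
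Fix a value $\varphi^*$, and put $Z(p)=Z_0(p,\varphi^*)$ and $W(a,p)=W_0(a,p,\varphi^*)$. By (b), $Z$ is Lipschitz and $|Z_i-Z|\le C\eta$.

Let $Y=\max_p(1-Z(p))$, and let $C_1$ be large. Configurations with $Y\le C_1\eta$ have $\mathcal L_0+\mathcal L_1\le C\eta^5$ and can be ignored. For the others, $1-Z_0\ge Y/2$ on an interval of length $cY$, so $\mathcal L_0\ge cY^6$. By (a), $|\mathcal L_1-\mathcal L_0|\le C\eta Y^4$. Since $(\sqrt{\mathcal L_1}-\sqrt{\mathcal L_0})^2\le(\mathcal L_1-\mathcal L_0)^2/\mathcal L_0$, the first assertion follows.

For the second, put $\alpha(p,\varphi)=\int_I(\delta_1-\delta_0)\,d\mu$. Then $W_1=W_0(1-\alpha+O(\eta^2))$, and
$$\int_{Z_1}^1\pi W_1-\int_{Z_0}^1\pi W_0=-\alpha\int_Z^1\pi W+(Z_0-Z_1)\pi(Z)W(Z,p)+O(\eta^2Y^3).$$
As $\mathbb E_\varphi\alpha=O(\eta^2)$, we get
$$|\mathcal L_1-\mathcal L_0|\le C\eta^2Y^3+C\int\pi(Z)\,|\mathbb E_\varphi(Z_0-Z_1)|\,dp.\tag{10}$$
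Values of $p$ with $Z>1-C\eta$ contribute $O(\eta^5)=O(\eta^2Y^3)$. We may therefore assume that $Z_i<1$ for all $i$ and $\varphi$.

For a point $y=(\xi,z)$ of $X$ above $I$, put $\zeta_y(p)=(z-G(\xi,p))/c_0$. Let $Z^y$ be the function $Z$ computed from $X\setminus\{y\}$. By (c), $Z_i$ is the maximum of the numbers $\zeta_y-\delta_i/c_0+O(\eta^2)$ and of a nonnegative threshold, due to the points outside $I$, which does not depend on $i$. For $C_2$ large there are three cases.

- Some $y$ has $\zeta_y>Z^y+C_2\eta$. This point attains the maximum for all $i$ and $\varphi$, so $\mathbb E_\varphi(Z_0-Z_1)=O(\eta^2)$.
- Every $y$ has $\zeta_y<Z^y-C_2\eta$. None of them attains the maximum, so $Z_0=Z_1$.
- Some $y$ has $|\zeta_y-Z^y|\le C_2\eta$. Here we only use $|Z_0-Z_1|\le C\eta$.

Let $T_y$ be the measure of $\{p:|\zeta_y-Z^y|\le C_2\eta\}$. By (10),
$$(\mathcal L_1-\mathcal L_0)^2/\mathcal L_0\le C\eta^4+C\eta^2\,\#X\sum_yT_y^2 .$$
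Mecke's formula [13, Theorem 4.1] states that $\mathbb E_{\mathbb Q}\sum_{y\in X}f(y,X\setminus\{y\})=\mathbb E_{\mathbb Q}\int f(y,X)\,dy$, where $dy$ is the intensity measure. Since $\mathbb E_{\mathbb Q}\#X\le C$, it remains to bound $\int T_y^2\,dy$ when $Z^y$ is replaced by an arbitrary fixed function $Z$.

Consider the strips $\Sigma_p=\{y:|\zeta_y(p)-Z(p)|\le C_2\eta\}$. By (d), their intersections satisfy $|\Sigma_p\cap\Sigma_{p'}|\le C\eta\min(1,\eta/|p-p'|)$. Hence
$$\int T_y^2\,dy\le C\iint|\Sigma_p\cap\Sigma_{p'}|\,dp\,dp'\le C\eta^2\ln(1/\eta).\qquad∎$$

*Step 1: rescaled tubes.* Let $N\asymp n^{1/3}$ be a multiple of $10$, and put $h=2\pi/N$. For small functions $m,\rho$ on $\mathbb R/N\mathbb Z$, let $S(m,\rho)$ be the union of the closed balls with centres $(2+h^2m(t))(\cos ht,\sin ht,0,\dots,0)$ and radii $1+h^2\rho(t)$. Lemma 1 applies when $m$ and $\rho$ have small $C^2$ norms.

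Give coordinates $(x,\omega,z)$ to the point at angle $hx$ and at distance $1+h^2z$ from the base circle, in the normal direction $\omega$. Let $\omega_1$ be the outward radial component. All our sets agree outside the layer $|z|\le1$. For bounded $t-x$, the squared distance from this point to the centre of index $t$ is
$$1+h^2\big[2z-2\omega_1m(t)+(4+2\omega_1)(t-x)^2\big]+O(h^4),$$
and it increases with $z$. Within the layer, $S(m,\rho)$ is therefore the subgraph of
$$g(x,\omega)=Q_{4+2\omega_1}(\rho+\omega_1m)(x)+O(h^2),\qquad Q_\lambda u(x)=\sup_t\Big[u(t)-\frac\lambda2(t-x)^2\Big].\tag{11}$$
The exact function $g$ is nondecreasing in $\rho$ and Lipschitz in $(m,\rho)$ for the supremum norm. Its value at $x$ depends only on $m$ and $\rho$ on $[x-1,x+1]$.

We use a Poisson process of intensity $Cn$ on the tube. After an increasing change of $z$ by $O(h^2)$, which preserves these properties, its intensity in the layer has the form $\mu\otimes dz$ with $\mu$ of bounded density.

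*Step 2: the priors.* With $c_1$ small, put
$$\varepsilon=c_1(n^3\ln n)^{-\frac\beta{4\beta+1}}\ \text{ if }d=2,\qquad\varepsilon=c_1n^{-\frac{5\beta}{6\beta+3}}\ \text{ if }d\ge3.$$
Let $\eta=\varepsilon/h^2$ and $b=\varepsilon^{1/\beta}$. Since $\beta>2$, we have $b\ge h$, $\eta\to0$ and $h\le\eta$.

Let $c_0$ be a small constant. For finite $\beta$, put $v(t)=c_0v_0(ht/b)$, where $v_0$ is a smooth bump supported in $[-1,1]$ with maximum $v_0(0)=1$. For $\beta=\infty$, put $v=c_0$. Let $\psi=\psi_0^8$, where $\psi_0$ is smooth, takes values in $[0,1]$, equals $1$ on $[-3,3]$ and is supported in $(-4,4)$. With independent $a_j,p_j$ distributed as in Lemma 3, set
$$u(t)=c_0\sum_{j\in\mathbb Z/N\mathbb Z}\big(a_j+p_j(t-j)\big)\psi(t-j).$$

The first prior is the law of $S(0,u)$. The second is the law of $S(\eta v^2,\rho)$, where $\rho=u$ if $d\ge3$. If $d=2$, take a smooth $\chi$ supported in $(-1,1)$ with $\sum_j\chi(t-j)^2=1$, and independent uniform phases $\varphi_j$. Then set
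$$\rho=u+\eta B+\eta A\sum_j\chi(t-j)\cos\Big(\frac{t-j}{\sqrt\eta}+\varphi_j\Big),$$
$$A=v\sqrt{2(2-u'')(6-u'')},\qquad B=-\tfrac12v^2(4-u'').$$

The functions $u$, $\rho$ and $\eta v^2$ have $C^2$ norms $O(c_0)$. The polar radius of the second axis has bounded $C^\beta$ norm because $\varepsilon=b^\beta$, and it is constant if $\beta=\infty$. So both priors are supported on $\mathcal T_d(\beta)$. Their axes are deterministic, have curvature close to $1/2$, and are at distance $c_0^2\varepsilon$.

*Step 3: cancellation in the plane.* Let $d=2$, $\omega=\pm1$ and $\lambda=4+2\omega$. We show that, for every $u$ and $x$,
$$\delta:=Q_\lambda(\rho+\omega\eta v^2)(x)-Q_\lambda u(x)\quad\text{satisfies}\quad|\delta|\le C\eta,\quad|\mathbb E_\varphi\delta|\le C\eta^2.\tag{12}$$
The first bound is immediate. For the second, let $t_0$ attain $Q_\lambda u(x)$, and let $\Psi(y)$ be the amount by which $t_0+y$ falls short of this maximum. Then $\Psi(0)=\Psi'(0)=0$ and $\Psi''(y)=\lambda-u''(t_0+y)$. After a deterministic shift of each phase, $\delta=\eta\,\Theta(\sqrt\eta,\varphi)$, where
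$$\Theta(s,\varphi)=\max_z\Big[(B+\omega v^2)(t_0+sz)+\sum_jA_j(t_0+sz)\cos(z+\varphi_j)-\frac{\Psi(sz)}{s^2}\Big]$$
and $A_j=A\,\chi(\cdot-j)$.

The bracket extends smoothly to $s=0$. For $c_0$ small and $|s|\le1$, it is uniformly strictly concave in $z$, with a bounded maximizer. So $\partial_s^2\Theta$ is bounded. Replacing $z$ by $-z$ shows that $\Theta(-s,-\varphi)=\Theta(s,\varphi)$. Thus $\mathbb E_\varphi\Theta$ is even in $s$, and
$$\mathbb E_\varphi\delta=\eta\,\mathbb E_\varphi\Theta(0,\varphi)+O(\eta^2).$$

Put $\lambda_0=\lambda-u''(t_0)$ and $F(z)=\sum_jA_j(t_0)\cos(z+\varphi_j)$. The maximizer $z$ in $Q_{\lambda_0}F(y)$ solves $y=z-F'(z)/\lambda_0$. Writing bars for means over a period, this change of variables gives
$$\overline{Q_{\lambda_0}F}=\overline{\Big(F-\frac{F'^2}{2\lambda_0}\Big)\Big(1-\frac{F''}{\lambda_0}\Big)}=\frac{\overline{F'^2}}{2\lambda_0}.$$
The process $F$ is stationary, so $\mathbb E_\varphi Q_{\lambda_0}F(0)=A(t_0)^2/(4\lambda_0)$. Therefore
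$$\mathbb E_\varphi\Theta(0,\varphi)=\Big(B+\omega v^2+\frac{A^2}{4(4+2\omega-u'')}\Big)(t_0).$$
By the choice of $A$ and $B$, this vanishes for both $\omega=1$ and $\omega=-1$. This proves (12).

*Step 4: comparison of the mixtures.* We pass from the first random boundary to the second in ten stages. Stage $l\in\{0,\dots,9\}$ replaces the first boundary by the second above the sectors $[j,j+1)$ with $j\equiv l\pmod{10}$. The intermediate sets need not be tubes.

Fix a stage. Condition on all variables except $a_j,p_j$ and, if $d=2$, the phases $\varphi_{j-1},\dots,\varphi_{j+2}$, for these $j$. The variables attached to $j$ affect only the block $[j-5,j+5)$. The blocks are thus conditionally independent, both before and after the replacement. Only $O(b/h)$ of them change.

We check the hypotheses of Lemma 3 in the block $j=0$, with $g_0$ and $g_1$ the boundaries before and after the replacement. They agree outside $I$, and (a) is immediate.

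On $[-3,3]$ we have $u=u^*+c_0(a+pt)$, where $u^*$ collects the other terms. So $u''$ does not depend on $(a,p)$ there. By (11), on $I$ both boundaries equal $c_0a+G+O(\eta)$, where
$$G=qx+\frac{q^2}{2\lambda}+Q_\lambda u^*\Big(x+\frac q\lambda\Big),\qquad q=c_0p,\quad\lambda=4+2\omega_1 .$$
Since $(Q_\lambda u^*)''=O(c_0)$, condition (d) holds. For $d=2$, the unconditioned phases include all those that affect $I$. So (11), (12) and $h\le\eta$ give (c), with $\delta_0=0$ and $\delta_1=\delta$.

It remains to check (b). If $a'-a\ge8|p'-p|$, then $u$ increases by at least $c_0(a'-a)\psi/2$. Changing the index $i$ or the unconditioned phases has an effect $O(\eta)$, confined to where $\psi=1$. A further increase of $a$ by $C\eta$ compensates for it. This proves (b) for $d\ge3$.

For $d=2$, $\rho$ also depends on $(a,p)$ through $u''$. This contributes a change of at most
$$C\eta(a'-a)(|\psi'|+|\psi''|)\le C\eta(a'-a)\psi^{3/4},$$
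which is dominated by the increase of $u$ wherever $\psi\ge C\eta^4$. At the remaining points $t$, replace $\rho(t)$ by its value for $a=p=0$. Now (b) holds exactly. The boundaries have moved by $O(\eta^4)$, and not at all on $I$, so the other hypotheses persist. The two laws have moved by $O(\eta^4)$ in total variation, and hence in $\mathrm{Hel}^2$.

By Lemma 3, subadditivity and convexity, the squared Hellinger distance across one stage is at most
$$C\,\frac bh\,\eta^4\ln\frac1\eta\le C\varepsilon^{4+1/\beta}n^3\ln n\quad(d=2),\qquad C\,\frac bh\,\eta^2\le C\varepsilon^{2+1/\beta}n^{5/3}\quad(d\ge3).$$
Both bounds are small when $c_1$ is small. By the triangle inequality over the ten stages, the two mixtures are within $1/2$ in total variation. Their axes are $c_0^2\varepsilon$ apart, so $R_n(d,\beta)\ge c\varepsilon$. ∎

#### Proof of Corollary 1

With the notation of the last proof, $S(0,0)$ and $S(0,c_0\psi)$ have the same axis and are at Hausdorff distance $c_0h^2$. Their symmetric difference has volume $O(c_0h^3)=O(c_0/n)$. For $c_0$ small, the laws of the two samples are within $1/2$ in total variation, and the bound follows. ∎

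## 3 Future work

Our upper and lower bounds differ by powers of $\ln n$, and the exact powers remain open. The estimators use $\beta$ and the constants of the class, and the pilot tube is found by exhaustive search. An adaptive and practical version could start from the Voronoi estimator of [2].

Theorem 3 uses the lower bound on the curvature, and we do not know the rate for space curves without it. The densities in Theorem 1 grow like a power of $\ln n$ near the boundary, so that theorem does not settle the case of densities between two fixed constants. Finally, the rate for uniform samples is open when the smooth medial axis has dimension two or more.
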